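# Mixed Social Optima and Nash Equilibria: A Sharp Gevrey Threshold for the Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a nonzero-sum stochastic differential game between a major agent and a team of $N$ cooperative minor agents. The noise is additive, the control costs are quadratic, and the strategies are bounded and closed-loop. The remaining data are nonlinear functions of the states and the empirical measure, with bounded derivatives. If the data and their first two measure derivatives have Gevrey order $3/2$, then the equilibrium is unique on a short horizon independent of $N$. Its values converge at rate $1/N$ to a classical solution of a master system, and its controls become decentralized in the limit. The exponent $3/2$ cannot be increased. We construct a scalar game with linear dynamics and smooth data, independent of $N$ and of every Gevrey order $s>3/2$, which has exactly one equilibrium for every $N$. However short the horizon, there is an open set of initial states from which neither the equilibrium costs nor the laws of the states converge.

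## I. Introduction

Mean-field methods replace a game of many weakly coupled agents by a limiting problem. We refer to [2], [3] for mean-field games, [4] for social optima, and [5] for models with a major agent. A solution of the limiting problem usually provides an approximate equilibrium. The converse question is whether exact equilibria converge [6], and it decides whether the limit predicts the outcome of the finite game.

For a major agent and *non-cooperative* minor agents, this question is well understood on short horizons. Finitely many derivatives of the data yield a classical solution of the master equations [7], [8], and a classical solution yields convergence [9]; see [10] for long horizons. Less is known when the minor agents *cooperate*. A zero-sum game against collectively acting minor agents is treated in [11]. Master equations for competing coalitions are derived formally in [12]. Approximate equilibria among teams in discrete time are obtained in [13] when the limiting costs are Lipschitz. Feng, Huang and Qiu [1] studied the nonzero-sum game between a major agent and a cooperative team, and constructed asymptotically optimal decentralized strategies in a linear-quadratic-Gaussian (LQG) setting.

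This paper considers the convergence problem for the mixed structure of [1], with nonlinear data and closed-loop strategies. We assume additive noise, quadratic control costs, bounded strategies, and data with bounded derivatives. The answer differs from the non-cooperative one, since even $C^\infty$ data are not enough.

* For data in the Gevrey class $\mathcal G^{3/2}$ of Definition 1, the equilibria converge on a short horizon. The values converge at the optimal rate $1/N$, and the limiting controls are decentralized (Theorem 1 and Corollary 1).
* There are smooth data, lying in $\mathcal G^s$ for every $s>3/2$, whose unique equilibria fail to converge on arbitrarily short horizons. Two subsequences tend to two different smooth solutions of the master system (Theorem 2).

The exponent has a simple heuristic explanation. The team responds to the derivative of its value in the population variable, and this changes the major agent's cost. The major agent responds to the derivative of its value in its own state, and this changes the team's cost. At frequency $k$ in the population variable and $\xi$ in the major state, this loop grows at a rate of order $|k\xi|^{1/2}$, while the major agent's noise damps at rate $\xi^2$. The largest net rate has order $|k|^{2/3}$.

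The proofs proceed as follows. First, we estimate a linear system in Gevrey norms with constants independent of $N$. Second, we apply this estimate to derivatives of the value functions and to the difference between two population sizes. Third, for the counterexample, we build an infinite chain of unstable modes in which each active level cancels the next lower one. The noise of the state average cuts the chain at a level of order $\log N$, and the parity of that level determines the outcome.

Several ideas come from other settings. Ill-posedness of the Hamilton–Jacobi systems of deterministic games is studied in [14]. Norms with a shrinking radius come from the abstract Cauchy–Kowalevski theory [15]. Transfer from high to low frequencies produces norm inflation in [16] and non-uniqueness in [17], and a parity mechanism prevents selection by vanishing diffusion in [18]. To our knowledge, both the convergence theorem and the matching counterexample are new.

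Section II formulates the game. Section III contains the linear estimate, and Section IV proves convergence. Section V constructs the special case, and Section VI proves that it has no mean-field limit. Two auxiliary proofs are in the Appendix.

## II. Problem formulation

Let $|\cdot|$ be the Euclidean norm and $|\cdot|_\infty$ the largest modulus of a coordinate. Let $\mathcal P_1$ be the space of probability measures on $\mathbb R^n$ with finite first moment, with the 1-Wasserstein distance $\mathbf d$. For $\mathbf x=(x_0,\dots,x_N)\in(\mathbb R^n)^{N+1}$, put
$$m_{\mathbf x}=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad x^{(N)}=\frac1N\sum_{i=1}^Nx_i .$$
The gradient in $x_i$ is $D_i$, while $D$ and $\Delta$ act on all of $\mathbf x$. The constant $K$ may change from line to line.

Fix $T_0>0$ and a horizon $T\le T_0$. The data are evaluated at the remaining time $\tau=T-t$, so shortening the horizon amounts to starting the same game later. The major agent $\mathcal A_0$ and the minor agents $\mathcal A_i$, $1\le i\le N$, follow
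$$
\begin{aligned}
dx_0&=[b_0(\tau,x_0,m_{\mathbf x})+u_0]\,dt+\sqrt2\,dW_0,\\
dx_i&=[b(\tau,x_i,x_0,m_{\mathbf x})+u_i]\,dt+\sqrt2\,dW_i .
\end{aligned}\tag{1}
$$
The initial state is deterministic and the $W_i$ are independent Brownian motions. An admissible strategy is a bounded, progressively measurable functional of the path of $\mathbf x$. Equation (1) is solved by Girsanov's theorem from the law $\mathbb P$ of the uncontrolled system. Strategies that agree $dt\otimes d\mathbb P$-a.e. are identified. The costs are
$$
\begin{aligned}
\mathcal J_0&=\mathbb E\Big[\int_0^T\big(\tfrac12|u_0|^2+f_0(\tau,x_0,m_{\mathbf x})\big)dt+g_0(x_0(T),m_{\mathbf x(T)})\Big],\\
\mathcal J_i&=\mathbb E\Big[\int_0^T\big(\tfrac12|u_i|^2+f(\tau,x_i,x_0,m_{\mathbf x})\big)dt+g(x_i(T),x_0(T),m_{\mathbf x(T)})\Big],
\end{aligned}\tag{2}
$$
and the social cost is $\mathcal J_{soc}^{(N)}=\sum_{i=1}^N\mathcal J_i$.

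**Problem 1.** Find admissible $(u_0,\dots,u_N)$ such that $u_0$ minimizes $\mathcal J_0$ given $(u_1,\dots,u_N)$, and $(u_1,\dots,u_N)$ jointly minimizes $\mathcal J^{(N)}_{soc}$ given $u_0$. Such a strategy set is called an *equilibrium*.

For a smooth function $\phi$ on a Euclidean space, put $\partial_h=h\cdot D$ and
$$[\phi]_k=\sup|\partial_h^k\phi| .$$
The supremum is over all points and all *complex* vectors $h$ with $|h|_\infty\le1$. For vector or matrix functions we take the maximum over the entries.

**Definition 1.** A continuous function $\phi(\tau,y,x_0,m)$ on $[0,T_0]\times\mathbb R^{2n}\times\mathcal P_1$ belongs to $\mathcal G^s$ if the functions $\phi^N(y,\mathbf x)=\phi(\tau,y,x_0,m_{\mathbf x})$ are smooth and, for some $R_0$,
$$[\phi^N]_{k+1},\quad N[D_i\phi^N]_k,\quad N^2[D_iD_l\phi^N]_k\ \le\ R_0^{k+1}(k!)^s\tag{3}$$
for all $\tau$, all $N$, all $k\ge0$ and all $i,l\in\{1,\dots,N\}$, with $l\ne i$ in the last bound.

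We use the following assumption.

**(H$_s$)** The functions $b_0,b,f_0,f,g_0,g$ belong to $\mathcal G^s$.

**Remark 1.** Condition (3) is a Gevrey bound on $\phi$ and its first two measure derivatives. By the chain rule it holds for $\Psi(\tau,y,x_0,\int\Theta(y,x_0,y')\,m(dy'))$ if the space gradients of $\Psi$ and $\Theta$ are bounded and uniformly Gevrey of order $s$. Linear drifts are included. The model differs from that of [1], which has quadratic state costs, controlled diffusions, and controls adapted to the noises.

Let $\mathbf b=(\mathbf b_0,\dots,\mathbf b_N)$ be the uncontrolled drift in (1). Put $F_0=f_0(\tau,x_0,m_{\mathbf x})$ and $F=\frac1N\sum_{i\ge1}f(\tau,x_i,x_0,m_{\mathbf x})$, and define $G_0,G$ likewise from $g_0,g$. The Nash system for the major agent's value $U$ and the per capita social value $V$ is
$$
\begin{aligned}
\partial_\tau U&=\Delta U+\mathbf b\cdot DU-\tfrac12|D_0U|^2-N\sum_{j\ge1}D_jV\cdot D_jU+F_0,\\
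\partial_\tau V&=\Delta V+\mathbf b\cdot DV-\tfrac N2\sum_{j\ge1}|D_jV|^2-D_0U\cdot D_0V+F,
\end{aligned}\tag{4}
$$
with $(U,V)=(G_0,G)$ at $\tau=0$. A function is *regular* if it is $C^1$ in $\tau$ and its space derivatives of every positive order are bounded and continuous.

**Proposition 1.** Assume (H$_s$) for some $s$, and fix $N$.

(a) System (4) has a regular solution for small $\tau$. It can be continued as long as its gradient is bounded.

(b) If a regular solution exists on $[0,T]$, then
$$u_0=-D_0U(T-t,\mathbf x),\qquad u_i=-ND_iV(T-t,\mathbf x)$$
is the only equilibrium, and $(\mathcal J_0,\mathcal J_{soc}^{(N)}/N)=(U,V)(T,\mathbf x(0))$.

The proof is in the Appendix. By (b), the regular solution is unique, hence symmetric in $x_1,\dots,x_N$. We denote it by $(U^N,V^N)$.

Let $D_m\phi(\tau,x_0,m,y)$ be the Lions derivative [19], extended by continuity to $\mathcal P_1$. The formal limit of (4) is the master system
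$$
\begin{aligned}
\partial_\tau\mathcal U&=\mathcal L\mathcal U-\tfrac12|D_0\mathcal U|^2-\int D_m\mathcal V\cdot D_m\mathcal U\,dm+f_0,\\
\partial_\tau\mathcal V&=\mathcal L\mathcal V-\tfrac12\int|D_m\mathcal V|^2dm-D_0\mathcal U\cdot D_0\mathcal V+\int f\,dm,
\end{aligned}\tag{5}
$$
with $(\mathcal U,\mathcal V)=(g_0,\int g\,dm)$ at $\tau=0$, where
$$\mathcal L\phi=\Delta_{x_0}\phi+b_0\cdot D_0\phi+\int(\operatorname{div}_yD_m\phi+b\cdot D_m\phi)\,dm .$$
A solution is *classical* if all derivatives in (5) exist and are continuous.

## III. Auxiliary linear problem

For $\rho\ge1$, put
$$A_k=(k!)^{3/2}\rho^{k+1},\qquad \|\phi\|_{\rho,p}=\sup_{k\le p}\frac{[\phi]_k}{A_k},\qquad\|\phi\|_\rho=\|\phi\|_{\rho,\infty}.$$
These norms decrease as $\rho$ increases. The following lemma is proved in the Appendix.

**Lemma 1.** In every dimension, with an absolute constant $K$,
$$|h'\cdot D\partial_h^k\phi|\le e\,|h'|_\infty[\phi]_{k+1}\quad\text{for complex }h,h'\text{ with }|h|_\infty\le1,\tag{6}$$
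$$\|\phi\psi\|_{\rho,p}\le K\rho\|\phi\|_{\rho,p}\|\psi\|_{\rho,p},\qquad \|X\cdot D\phi\|_{\rho,p}\le K\rho^2\|X\|_{\rho,p}\|\phi\|_{\rho/2},\tag{7}$$
$$\sum_{l=2}^k\binom kl A_lA_{k-l+1}\le K\rho^2\sqrt k\,A_k .\tag{8}$$

Every linearization of (4) has the form
$$\mathcal H\phi=a\cdot D\psi+\mathsf f,\qquad \mathcal H\psi=c\cdot D_0\phi+\mathsf g,\qquad \mathcal H=\partial_\tau-\Delta-\beta\cdot D .\tag{9}$$
The important feature is that the second equation contains only the $x_0$-derivative of $\phi$. We take the coefficients and sources to be real and continuous together with their space derivatives.

**Lemma 2.** Let $R,\Gamma,\lambda\ge1$, $T\le1/\lambda$ and $\rho=Re^{\lambda\tau}$. Let $p\ge n(N+1)$ be an integer. Suppose that on $[0,T]$
$$\|a\|_{\rho,p}\le\Gamma,\qquad\|c\|_{\rho,p}\le\Gamma,\qquad[\beta]_k\le\Gamma A_k\quad(1\le k\le p).$$
For a bounded regular solution of (9), put
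$$\mathcal N(\tau)=\max_{k\le p}\frac{\max\{[\phi]_k,\sqrt{k+1}\,[\psi]_k\}}{A_k}.$$
Then, with $K$ depending only on $n,R,\Gamma$,
$$\sup_{[0,T]}\mathcal N\le2\mathcal N(0)+K\lambda^{-1/2}\sup_{[0,T]}\big(\mathcal N+\|\mathsf f\|_{\rho,p}+\|\mathsf g\|_{\rho,p}\big).\tag{10}$$

*Proof.* Let $\mathcal M$ be the last supremum, and note that $R\le\rho\le eR$. Fix $|h|_\infty\le1$ and write $\phi_k=\partial_h^k\phi$, $\psi_k=\partial_h^k\psi$. For $k\le p$, Leibniz's rule gives
$$
\begin{aligned}
|\mathcal H\phi_k-a\cdot D\psi_k|&\le K(k+1)\mathcal MA_k,\\
|\mathcal H\psi_k-c\cdot D_0\phi_k-k\,\partial_hc\cdot D_0\phi_{k-1}|&\le K\sqrt{k+1}\,\mathcal MA_k .
\end{aligned}
$$
Indeed, terms with at least two derivatives on a coefficient are covered by (6) and (8). The remaining terms with one derivative on a coefficient are at most $Kk([\phi]_k+[\psi]_k)$ in the first line and $Kk[\psi]_k$ in the second.

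Define
$$e_k=\frac{|\phi_k|^2+(k+1)|\psi_k|^2}{A_k^2},\qquad \mathcal D_k=\frac{|D_0\phi_k|^2}{A_k^2},\qquad\mathcal D_{-1}=0 .$$
We compute $\mathcal He_k$ using $\mathcal H|\phi_k|^2=2\operatorname{Re}(\bar\phi_k\mathcal H\phi_k)-2|D\phi_k|^2$ and the same identity for $\psi_k$. Since $|\psi_k|\le\mathcal MA_k/\sqrt{k+1}$ and $kA_{k-1}\le A_k$, Young's inequality gives
$$\frac{2(k+1)|\psi_k|}{A_k^2}\big(|c\cdot D_0\phi_k|+k|\partial_hc\cdot D_0\phi_{k-1}|\big)\le\mathcal D_k+\tfrac14\mathcal D_{k-1}+K(k+1)\mathcal M^2 .$$
If $k<p$, then (6) gives
$$|a\cdot D\psi_k|\le K\mathcal MA_{k+1}/\sqrt{k+2}\le K(k+1)\mathcal MA_k.$$
If $k=p$, we use instead $|a|^2\le n(N+1)|a|_\infty^2\le Kp$, which gives
$$2|\phi_p|\,|a\cdot D\psi_p|\le2(p+1)|D\psi_p|^2+K|\phi_p|^2 .$$
The first term on the right is absorbed by the dissipation of $\psi_p$. In both cases,
$$\mathcal He_k+2\lambda(k+1)e_k\le-\mathcal D_k+\tfrac14\mathcal D_{k-1}+K(k+1)\mathcal M^2.\tag{11}$$

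Put $E_k=\sum_{l\le k}4^{l-k}e_l$, and let $\bar E<\infty$ be its supremum over $k\le p$, $\tau$, $\mathbf x$ and $h$. When (11) is summed with these weights, the terms $\mathcal D_l$ add up to $-\mathcal D_k\le0$. Also $e_k\ge E_k-\bar E/4$. Hence
$$\mathcal HE_k+2\lambda(k+1)E_k\le2\lambda(k+1)\big(\bar E/4+K\mathcal M^2/\lambda\big).$$
The function $E_k$ is bounded and $\beta$ has linear growth, so the maximum principle applies. It yields
$$\bar E\le\max\big\{\tfrac83\mathcal N(0)^2,\ \bar E/4+K\mathcal M^2/\lambda\big\}.$$
Since $\mathcal N^2\le\bar E$, this proves (10). ∎

## IV. Mean-field limit

Throughout this section (H$_{3/2}$) holds, and constants are independent of $N$ unless indicated otherwise.

### A. Uniform estimates

Put $\nabla_0=D_0$ and $\nabla_i=ND_i$ for $i\ge1$. Write $P_i=\nabla_iU$ and $Q_i=\nabla_iV$; equations involving $\nabla_i$ are read coordinate by coordinate. The linearization of (4) at $(U,V)$ is (9) with
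$$\beta=\mathbf b-(P_0,Q_1,\dots,Q_N),\qquad a=-(0,P_1,\dots,P_N),\qquad c=-Q_0.\tag{12}$$

**Lemma 3.** There are $T_*\in(0,T_0]$, $R_1$ and $K$ such that, for every $N$, system (4) has a regular solution on $[0,T_*]$ with
$$\|P\|_{R_1},\ \|Q\|_{R_1},\ \|\nabla_lP_i\|_{R_1},\ \|\nabla_lQ_i\|_{R_1}\le K\qquad(1\le i\ne l\le N).\tag{13}$$

*Proof.* Let $\nabla$ stand for $\nabla_i$ with $i\ge0$, or for $\nabla_i\nabla_l$ with $1\le i\ne l\le N$. By (3) and (6), we can choose $R$ so large that $[\mathbf b]_k\le(k!)^{3/2}R^{k+1}$ for $k\ge1$, and
$$\sqrt{k+1}\,[\theta]_k\le(k!)^{3/2}R^{k+1}\qquad(k\ge0)$$
for $\theta=\nabla F_0,\nabla F,\nabla G_0,\nabla G,\nabla\mathbf b_j$. There is one exception: when $j\ge1$ is an index occurring in $\nabla$, the bound holds for $N^{-1}\nabla\mathbf b_j$. Since
$$\nabla\mathbf b\cdot DU=\nabla\mathbf b_0\cdot P_0+\frac1N\sum_{j\ge1}\nabla\mathbf b_j\cdot P_j,$$
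it follows from (7) that, for $\rho\ge R$,
$$\|\nabla\mathbf b\cdot DU\|_{\rho,p}\le K\rho\|P\|_{\rho,p},\qquad\|\nabla\mathbf b\cdot DV\|_{\rho,p}\le K\rho\|Q\|_{\rho,p}.\tag{14}$$

*First derivatives.* The pair $(P_i,Q_i)$ solves (9), (12) with
$$\mathsf f=\nabla_i\mathbf b\cdot DU+\nabla_iF_0,\qquad\mathsf g=\nabla_i\mathbf b\cdot DV+\nabla_iF .$$
Fix $p\ge n(N+1)$ and let $\mathcal S(\tau)$ be the largest $\mathcal N(\tau)$ among these pairs. Then $\mathcal S(0)\le1$. If $\mathcal S\le4$ on $[0,T]$ and $T\le1/\lambda$, Lemma 2 and (14) give $\mathcal S\le2+K\lambda^{-1/2}$. Choose $\lambda$, independent of $N$ and $p$, so that this is at most $3$.

The function $\mathcal S$ is lower semicontinuous. It has no upward jump from the right, because the maximum principle gives $[\phi(\tau')]_k\le[\phi(\tau)]_k+K_{N,p}(\tau'-\tau)$ locally for $\tau'>\tau$ and $\phi=P_i,Q_i$. Thus $\mathcal S\le3$ persists, and by Proposition 1(a) the solution exists up to $\min(T_0,1/\lambda)$. Letting $p\to\infty$ gives $\|P\|_{eR},\|Q\|_{eR}\le3$.

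*Second derivatives.* For $1\le i\ne l\le N$, the pair $(\nabla_lP_i,\nabla_lQ_i)$ also solves (9), (12). We apply Lemma 2 with $2eR$ in place of $R$ and a new $\lambda$. Let $\mathcal S'<\infty$ be the supremum of $\mathcal N$ over time and over these pairs.

The sources consist of derivatives of $F_0$ and $F$, terms covered by (14), and a fixed number of terms of the form
$$\nabla_lX\cdot DY_i=\sum_{j\ne l}\nabla_lX_j\cdot D_jY_i+D_lX_l\cdot\nabla_lY_i,$$
possibly with $i$ and $l$ exchanged. Here $Y$ is $P$ or $Q$, and each block $X_j$ is one of $0,\mathbf b_j,P_j,Q_j$.

For $j\ne l$, the norm of $\nabla_lX_j$ is at most $K+\mathcal S'$. For $j=0$ this follows from (7) and the first step, since $\nabla_lP_0$ and $\nabla_lQ_0$ have the same entries as $D_0P_l$ and $D_0Q_l$. Similarly, $D_lX_l$ has norm at most $K$, and $\|Y_i\|_{\rho/2}\le3$. By (7), the sources have norm at most $K(1+\mathcal S')$. Hence
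$$\mathcal S'\le2+K\lambda^{-1/2}(1+\mathcal S').$$
Take $\lambda$ large, shorten the time interval accordingly, and let $p\to\infty$. ∎

### B. Comparison of two population sizes

Let $M$ be a multiple of $N$. Let $\iota\mathbf x$ be the configuration of $M$ minor agents obtained by repeating each of $x_1,\dots,x_N$ exactly $M/N$ times. Put $U^{N,M}=U^M\circ\iota$ and $V^{N,M}=V^M\circ\iota$. Since $\iota$ preserves $|\cdot|_\infty$, composition with $\iota$ does not increase $[\cdot]_k$.

**Lemma 4.** After decreasing $T_*$, there are $R_2$ and $K$, independent of $M$ and $N$, such that on $[0,T_*]$
$$\|U^N-U^{N,M}\|_{R_2}+\|V^N-V^{N,M}\|_{R_2}\le K/N.\tag{15}$$

*Proof.* By symmetry, $ND_iU^{N,M}=(MD_{i'}U^M)\circ\iota$ for each copy $i'$ of $i$, and likewise for $V$. Therefore the initial data and all terms of (4), except the Laplacians, are the same for the two population sizes. The Laplacians differ by
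$$\Delta U^{N,M}-(\Delta U^M)\circ\iota=\sum_{i=1}^N\ \sum_{\substack{i'\ne i''\\ \text{copies of }i}}\operatorname{tr}(D_{i'}D_{i''}U^M)\circ\iota .$$
By (13), this has $R_1$-norm at most $N(M/N)^2K/M^2=K/N$. Thus $(U^{N,M},V^{N,M})$ solves the $N$-agent system with errors of norm $O(1/N)$.

The nonlinearities of (4) are quadratic. Hence $(\phi,\psi)=(U^N-U^{N,M},V^N-V^{N,M})$ solves (9), with (12) evaluated at the average of the two pairs. The initial data vanish and the sources have norm $O(1/N)$. The functions $\phi,\psi$ are bounded, by the maximum principle, since they have linear growth and $\mathcal H\phi,\mathcal H\psi$ are bounded. Lemma 2 with $\lambda$ large and $p\to\infty$ gives (15). ∎

### C. Convergence and decentralized strategies

**Theorem 1.** Under (H$_{3/2}$), there are $T_*\in(0,T_0]$ and $K$, independent of $N$, with the following properties.

(a) For every $N$, every $T\le T_*$ and every initial state, Problem 1 has exactly one equilibrium.

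(b) System (5) has a classical solution $(\mathcal U,\mathcal V)$ on $[0,T_*]$ whose derivatives $D_0$ and $D_m$ are bounded and Lipschitz in $(x_0,m,y)$.

(c) With $\mathcal U,\mathcal V$ evaluated at $(\tau,x_0,m_{\mathbf x})$, for all $\tau\le T_*$ and all $\mathbf x$,
$$|U^N-\mathcal U|+|V^N-\mathcal V|+|D_0U^N-D_0\mathcal U|+\frac1N\sum_{i=1}^N|ND_iV^N-D_m\mathcal V(x_i)|\le\frac KN.\tag{16}$$

*Proof.* Part (a) follows from Lemma 3 and Proposition 1. For the rest we discuss $U$; the same arguments apply to $V$.

If $M$ and $M'$ are multiples of $N$, comparing both with $MM'$ gives
$$\|U^{N,M}-U^{N,M'}\|_{R_2}\le K/M+K/M'.$$
Thus $U^{N,M}$ converges, uniformly with each space derivative, to a function $U^{N,\infty}$ that also satisfies (15). By symmetry, and by passing to common multiples, we can write
$$U^{N,\infty}=\mathcal U(\tau,x_0,m_{\mathbf x}),\qquad ND_iU^{N,\infty}=\mathsf P(\tau,x_0,m_{\mathbf x},x_i),$$
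where $\mathcal U$ and $\mathsf P$ do not depend on $N$.

For $i\ge1$, estimate (13) gives
$$|P_i(\mathbf x)-P_i(\mathbf x')|\le K\Big(|x_0-x_0'|+|x_i-x_i'|+\frac1N\sum_{j\ge1}|x_j-x'_j|\Big).$$
The same bound, without $|x_i-x_i'|$, holds for $U$, $D_0U$ and $D_0^2U$. Any two empirical measures can be represented by the same, arbitrarily large, number of points and matched optimally. Forcing two marked atoms to be matched changes at most two pairs, at a cost that tends to zero as the number of points grows. Hence $\mathcal U$, $D_0\mathcal U$, $D_0^2\mathcal U$ and $\mathsf P$ are Lipschitz for $\mathbf d$. They extend by density to all $(m,y)\in\mathcal P_1\times\mathbb R^n$, continuously in $\tau$.

Taylor's formula gives, at fixed $(\tau,x_0)$,
$$\Big|\mathcal U(m_{\mathbf x'})-\mathcal U(m_{\mathbf x})-\frac1N\sum_i\mathsf P(m_{\mathbf x},x_i)\cdot(x_i'-x_i)\Big|\le\frac KN\sum_i|x_i'-x_i|^2 .$$
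By density this holds for all square-integrable couplings, so $\mathsf P=D_m\mathcal U$. Since $\sum_i|D_i\phi|\le[\phi]_1$, estimate (15) now gives (16).

It remains to verify (5). Regard $ND_iU^{N,\infty}$ as a function $\pi_N(y)$ of the $i$-th position alone. Its derivatives are bounded uniformly in $N$, and
$$|\pi_N(y)-\mathsf P(m_{\mathbf x},y)|\le K|y-x_i|/N .$$
Letting $N\to\infty$ with $m_{\mathbf x}$ fixed shows that $\mathsf P$ has bounded $y$-derivatives of all orders. This extends to every $m$ by density, and $D_y\mathsf P$ is then jointly continuous. The last display also gives $|D\pi_N(x_i)-D_y\mathsf P(m_{\mathbf x},x_i)|\le K/N$, so
$$\sum_{i\ge1}\Delta_{x_i}U^{N,\infty}=\int\operatorname{div}_yD_m\mathcal U\,dm_{\mathbf x}+O(1/N).$$

By the proof of Lemma 4, $(U^{N,\infty},V^{N,\infty})$ solves the time-integrated form of (4) up to $O(1/N)$. So $(\mathcal U,\mathcal V)$ solves the time-integrated form of (5) at $m_{\mathbf x}$ up to $O(1/N)$. Replacing $N$ by its multiples removes the error. Density and continuity give (5) everywhere. ∎

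**Remark 2.** The rate in (16) is optimal. If $n=1$, $g_0=\cos\int y\,m(dy)$ and all other data vanish, then $U^N=e^{-\tau/N}\cos x^{(N)}$.

Suppose now that $x_0(0)=\xi_0$ and $x_i(0)=\xi$ for $i\ge1$. Let $(\bar x_i)_{i\ge0}$ solve (1) with $m_{\mathbf x}$ replaced by the conditional law $\bar m(t)$ of $\bar x_1(t)$ given $W_0$, and with controls
$$\bar u_0=-D_0\mathcal U(\tau,\bar x_0,\bar m),\qquad\bar u_i=-D_m\mathcal V(\tau,\bar x_0,\bar m,\bar x_i).$$
This conditional McKean–Vlasov equation has Lipschitz coefficients, hence a unique strong solution [19]. The control $\bar u_0$ is adapted to $W_0$, and $\bar u_i$ is adapted to $(W_0,W_i)$. This is the decentralized information pattern of [1].

**Corollary 1.** Assume (H$_{3/2}$) and $T\le T_*$. If the equilibrium states are driven by the same Brownian motions, then
$$\max_{0\le i\le N}\mathbb E\int_0^T\big(|x_i-\bar x_i|+|u_i-\bar u_i|\big)dt\longrightarrow0\qquad(N\to\infty).$$

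*Proof.* By (16), exchangeability and Gronwall's inequality, the left side is at most
$$K/N+K\,\mathbb E\int_0^T\mathbf d(m_{\bar{\mathbf x}(t)},\bar m(t))\,dt.$$
Given $W_0$, the processes $\bar x_1,\bar x_2,\dots$ are independent and identically distributed. Their second moments are bounded, so the last term tends to zero. ∎

## V. A special case with linear dynamics

From now on $n=1$. Letters used for auxiliary quantities in Sections III and IV are given new meanings. A dot denotes $d/d\tau$.

### A. Reduction to one space variable

Let $C:[0,T_0]\to[0,1/9]$ be smooth, nondecreasing, and positive for $\tau>0$. Let $\varphi=(\varphi_1,\varphi_2)(\tau,z)$ be smooth and $2\pi$-periodic in $z$. With $\langle m\rangle=\int y\,m(dy)$ and $z=\langle m\rangle+C(\tau)x_0$, take
$$
\begin{aligned}
b_0&=0,& f_0&=-\dot Cx_0+\varphi_1(\tau,z),& g_0&=\langle m\rangle,\\
b&=\dot Cx_0,& f&=\varphi_2(\tau,z),& g&=-x_0 .
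\end{aligned}\tag{17}
$$
For $\varphi=0$ this is an LQG game whose equilibrium controls are zero for every $N$.

Put $\varepsilon=1/N$. Substitution shows that
$$U=x^{(N)}+v_1(\tau,z),\qquad V=-x_0+v_2(\tau,z)$$
solves (4) if $v$ is periodic, $v(0)=0$ and, with $w=\partial_zv$,
$$\partial_\tau v=(C^2+\varepsilon)\partial_zw+(-w_2,\,Cw_1)+\mathcal B(w,w)+\varphi.\tag{18}$$
Here $\mathcal B$ is the symmetric bilinear map with
$$\mathcal B(w,w)=-\big(\tfrac12C^2w_1^2+w_1w_2,\ \tfrac12w_2^2+C^2w_1w_2\big).$$
The equilibrium controls are $u_0=-Cw_1$ and $u_i=-w_2$. In the same way, a smooth solution of (18) with $\varepsilon=0$ gives a classical solution of (5).

We work with the equation for $w$, obtained by differentiating (18). For $\tau>0$ we use the Fourier norm
$$\|w\|=\sum_{k\in\mathbb Z}\big(|\hat w_1(k)|+C(\tau)^{-1/2}|\hat w_2(k)|\big).$$
It satisfies $\|\mathcal B(w,w')\|\le3\sqrt C\|w\|\|w'\|\le\|w\|\|w'\|$.

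Let $E(\tau,t)$ be the solution operator of the homogeneous linear part. For $\varepsilon=0$, a coefficient $\hat w(k)=(\alpha,\mathrm i\beta)$ evolves by
$$\dot\alpha=-C^2k^2\alpha+k\beta,\qquad\dot\beta=-C^2k^2\beta+kC\alpha.\tag{19}$$
For $\varepsilon>0$ the solution is multiplied by $e^{-\varepsilon k^2(\tau-t)}$. Since $C$ is nondecreasing, $|\alpha|+C^{-1/2}|\beta|$ grows at a rate at most
$$\lambda(k,C)=\sqrt C|k|-C^2k^2=\frac1{4C}-C^2\Big(|k|-\tfrac12C^{-3/2}\Big)^2.\tag{20}$$

### B. Construction of the data

Let $q$ be a large even integer, $\delta=q^{-6}$, and $j_0$ a large integer. For $j\ge j_0$, put
$$\tau_j=\frac{T_0j_0}{j},\quad d_j=\frac{T_0j_0}{j(j-1)},\quad c_j=q^{-2j},\quad k_j=\frac{q^{3j}}2,\quad\Lambda_j=\frac1{4c_j},\quad\gamma_j=\Lambda_jd_j .$$
For $j>j_0$, *stage $j$* is the interval $I_j=[\tau_j,\tau_{j-1}]$, with length $d_j$ and midpoint $\tau_j^*$.

On stage $j$, we write $X\lesssim Y$ if $X\le e^{K\delta\gamma_j}Y$ with an *absolute* constant $K$. Since $\gamma_j\ge T_0q^{2j}/(4j^2)$, this notation absorbs fixed powers of $k_j$ and $1/d_j$, and constants $K_q$ depending on $q$, once $j_0$ is large. Only finitely many absolute constants occur. We first fix $q$ so large that $K\delta\le1/(100q^2)$ for all of them. We then take $j_0$ large in terms of $q$ and $T_0$; in particular $d_j\le1$. No choice depends on $\varepsilon$.

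Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $C(0)=0$ and
$$C(\tau)=c_j+(c_{j-1}-c_j)\,\chi\Big(\frac{\tau-\tau_j^*}{\delta d_j}\Big)\qquad(\tau\in I_j).$$
The function $C$ is smooth on $[0,T_0]$, because $c_j$ decays exponentially and $d_j$ polynomially. Each stage consists of a *first plateau* $C=c_j$, a *transition* of length $\delta d_j$, and a *second plateau* $C=c_{j-1}$. On $I_j$, put
$$\mathcal E(\tau)=\exp\int_{\tau_j^*}^\tau\frac{dt}{4C(t)},\qquad H=\mathcal E(\tau_{j-1}).$$
Formulas (19) and (20) give three properties of the linear flow.

**(L1)** For $t<\tau$ in $I_j$,
$$\|E(\tau,t)\partial_zw\|\le\big(k_j+c_j^{-1}(\tau-t)^{-1/2}\big)\frac{\mathcal E(\tau)}{\mathcal E(t)}\|w\| .$$
Indeed, $C\ge c_j$ and $\frac12C^{-3/2}\le k_j$ on $I_j$.

**(L2)** The transition increases norms by a factor at most $e^{\delta\gamma_j}$. On the second plateau, frequencies $|k|\ge k_j$ decay at a rate at least $(q^6-2q^3)\Lambda_{j-1}\ge\Lambda_j$.

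**(L3)** Consider a plateau $C=c_l$ and real $2\pi/k_l$-periodic functions. If $\hat w(k_l)=(X,\mathrm iY)$, put
$$\pi_l(w)=\tfrac12\big(X+Y/\sqrt{c_l}\big),\qquad\Pi_lw=2\operatorname{Re}\big[\pi_l(w)(1,\mathrm i\sqrt{c_l})e^{\mathrm ik_lz}\big].$$
The projection $\Pi_l$ has norm at most one and commutes with the flow. The flow does not increase the norm on its kernel. Indeed, $\lambda(k,c_l)\le0$ for $k=0$ and for $|k|\ge2k_l$, while at $k=k_l$ the kernel is spanned by the decaying eigenvector.

We now define the forcing. On stage $j$, write
$$k=k_j,\qquad\kappa=k_{j-1},\qquad\tilde k=k+\kappa .$$
Let $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$ solve (19) at frequencies $k$ and $\tilde k$, with value $(1,\sqrt{c_j})$ at $\tau_j$. Put
$$\mathbf e=(\alpha,\mathrm i\beta)e^{\mathrm ikz},\qquad\tilde{\mathbf e}=(\tilde\alpha,\mathrm i\tilde\beta)e^{\mathrm i\tilde kz}.$$
On the first plateau these grow at the exact rates $\Lambda_j$ and $(1-\delta)\Lambda_j$. Let $(\mu,\nu)$ solve the adjoint equation at frequency $\kappa$:
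$$-\dot\mu=-C^2\kappa^2\mu+\kappa C\nu,\qquad-\dot\nu=-C^2\kappa^2\nu+\kappa\mu,\qquad(\mu,\nu)(\tau_{j-1})=\tfrac12\big(1,c_{j-1}^{-1/2}\big).$$
All six scalar functions are positive. Define
$$B_j=\int_{\tau_j+d_j/3}^{\tau_{j-1}}\kappa\,\nu\beta\tilde\beta\,dt,\qquad\sigma_{j_0}=e^{-(1+q^{-2})\gamma_{j_0}/2},\qquad\sigma_j=\sqrt{\sigma_{j-1}/B_j}.\tag{21}$$
Finally, let $\varphi(0)=0$. On $I_j$, let $\varphi$ have zero mean and satisfy
$$\partial_z\varphi=2\sigma_j\dot\chi_j\operatorname{Re}(\mathbf e+\tilde{\mathbf e}),\qquad\chi_j(\tau)=\chi\big(4(\tau-\tau_j)/d_j\big).\tag{22}$$
Thus the forcing acts only during the first quarter of each stage.

**Lemma 5.** On stage $j$, the number $A=\sigma_je^{\gamma_j/2}$ satisfies
$$e^{-\gamma_j/q^2}\le A\le e^{-\gamma_j/(2q^2)},\qquad e^{\gamma_j/(2q^2)}\le H\lesssim A^{-1},\qquad A^2H\lesssim\sigma_{j-1}.\tag{23}$$
The function $\varphi$ is smooth, and the data (17) satisfy (H$_s$) for every $s>3/2$.

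*Proof.* The ratio $\mu/\nu$ satisfies $-\frac{d}{d\tau}(\mu/\nu)=\kappa(C-(\mu/\nu)^2)$, so
$$0<\mu/\nu\le\sqrt{c_{j-1}}.\tag{24}$$
Hence $-\dot\nu/\nu$ equals $\Lambda_{j-1}$ on the second plateau, and has modulus at most $2\Lambda_{j-1}\le\Lambda_j$ elsewhere. It follows that $\nu\lesssim H/\mathcal E$. By (L2), $\beta,\tilde\beta\lesssim e^{\gamma_j/2}\min(\mathcal E,1)$. Thus $B_j\lesssim e^{\gamma_j}H$.

On $[\tau_j^*-\delta d_j,\tau_j^*]$ we have $\beta,\tilde\beta\gtrsim e^{\gamma_j/2}$ and $\nu\gtrsim H$. Thus also $B_j\gtrsim e^{\gamma_j}H$. Since $e^{\gamma_j/(2q^2)}\le H\lesssim e^{\gamma_j/(2q^2)}$, we obtain
$$\log B_j=\Big(1+\frac1{2q^2}+O(\delta)\Big)\gamma_j .$$

Write $\sigma_j=\exp(-(\frac12+l_jq^{-2})\gamma_j)$, so that $l_{j_0}=\frac12$. For large $j_0$ we have $\gamma_{j-1}=(q^{-2}+O(\delta))\gamma_j$. If $l_{j-1}\in[\frac12,1]$, then (21) gives
$$2l_j=1+l_{j-1}q^{-2}+O(q^{-4}).$$
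By induction, $l_j\in[\frac12,1]$ for all $j$. Together with $\sigma_{j-1}=B_j\sigma_j^2$, this proves (23).

In particular $\sigma_j\le e^{-\gamma_j/2}$, so (22) gives
$$\|\partial_z\varphi\|\le e^{-\gamma_j/5},\qquad|\partial_z^r\varphi|\le e^{-\gamma_j/5}(2k_j)^r\quad(r\ge0)\qquad\text{on }I_j.\tag{25}$$
Time derivatives cost only further powers of $k_j$, so $\varphi$ is smooth up to $\tau=0$. For $s>3/2$ we have $k_j^{1/s}=o(\gamma_j)$. The inequality $x^r\le(r!)^s\exp(sx^{1/s})$, with $x=2k_j$, then gives $|\partial_z^r\varphi|\le K_s(r!)^s$ on all stages. This implies (H$_s$). ∎

### C. Estimates on one stage

All frequencies forced before $\tau_j$ are multiples of $k_j$. Hence $w$ is $2\pi/k_j$-periodic up to time $\tau_j$. It also has zero mean. Define
$$\vartheta_j=-\pi_j(w(\tau_j))/\sigma_j,\qquad\omega_j=\varepsilon k_j^2d_j .$$
The number $\vartheta_j$ measures how much of the forcing at frequency $k_j$ is cancelled by the preceding stage. The number $\omega_j$ measures the damping caused by the finite population.

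**Lemma 6.** Let $0<\varepsilon\le1$ and $j>j_0$. Suppose that the solution of (18) exists up to $\tau_j$, with
$$|\vartheta_j|\le2,\qquad\|(1-\Pi_j)w(\tau_j)\|\le\sigma_j.\tag{26}$$
Then it exists up to $\tau_{j-1}$, and
$$\sup_{I_j}\|w\|\le e^{-\gamma_j/(4q^2)},\qquad\|(1-\Pi_{j-1})w(\tau_{j-1})\|\le\sigma_{j-1}.\tag{27}$$
Moreover, there are real numbers $a_j,a_j'$ such that
$$|\vartheta_{j-1}-(a_j-a_j'\bar\vartheta_j)|\le K_q/\gamma_j,\qquad e^{-3\omega_j}\le a_j'\le a_j\le e^{-\omega_j/6}.\tag{28}$$

*Proof.* *Step 1: the linear part.* Let $\ell$ solve the forced linear equation with $\ell(\tau_j)=w(\tau_j)$. Then $\ell=\ell_0+\ell_1$, where
$$\ell_0=2\sigma_j\operatorname{Re}(S\mathbf e+\tilde S\tilde{\mathbf e}),\qquad\ell_1=E(\tau,\tau_j)(1-\Pi_j)w(\tau_j),$$
and
$$S=L_k-\vartheta_je^{-\varepsilon k^2(\tau-\tau_j)},\qquad\tilde S=L_{\tilde k},\qquad L_k(\tau)=\int_{\tau_j}^\tau\dot\chi_j(t)e^{-\varepsilon k^2(\tau-t)}dt .$$
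Here $|S|\le3$ and $0\le\tilde S\le1$. All frequencies of $\ell_0$ and $\ell_1$ have modulus at least $k_j$. By (23), $e^{-\gamma_j/6}\le A$. Therefore (L2) and (L3) give
$$\|\ell_0\|+\|\ell\|\lesssim A\min(\mathcal E,1),\qquad\|\ell_1\|\lesssim\sigma_j\le A^2,\qquad\|\ell(\tau_{j-1})\|\lesssim Ae^{-\gamma_j/3}\le A^2.\tag{29}$$

*Step 2: the nonlinear remainder.* Define
$$\mathcal Q(\phi,\psi)(\tau)=\int_{\tau_j}^\tau E(\tau,t)\,\partial_z\mathcal B(\phi,\psi)(t)\,dt,\qquad\|\phi\|_*=\sup_\tau\frac{\|\phi(\tau)\|}{\mathcal E(\tau)} .$$
By (L1) and (23),
$$\|\mathcal Q(\phi,\psi)\|_*\lesssim\|\phi\|_*\sup\|\psi\|,\qquad\sup\|\psi\|\le H\|\psi\|_*\lesssim A^{-1}\|\psi\|_* .$$
The remainder $\zeta=w-\ell$ solves $\zeta=\mathcal Q(\ell+\zeta,\ell+\zeta)$. On every initial part of $I_j$ where it exists,
$$\|\zeta\|_*\lesssim A^2+A\|\zeta\|_*+A^{-1}\|\zeta\|_*^2 .$$
As long as $\|\zeta\|_*\le A^{3/2}$, this gives $\|\zeta\|_*\lesssim A^2$, which is strictly better by (23) and the choice of $q$. By continuity, the solution exists on all of $I_j$, with $\|\zeta\|_*\lesssim A^2$ and $\|w\|\lesssim A$. This proves the first bound in (27).

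Let $\zeta_0$ be the part of the integral $\mathcal Q(\ell_0,\ell_0)$ coming from $t\ge\tau_j+d_j/3$. Before that time, $\|\ell_0\|\lesssim Ae^{-\gamma_j/6}\le A^2$. Also,
$$\zeta-\mathcal Q(\ell_0,\ell_0)=\mathcal Q(\ell+\ell_0,\ell_1)+\mathcal Q(\zeta,2\ell+\zeta).$$
Hence $\|\zeta-\zeta_0\|_*\lesssim A^3$. With (29) and $AH\lesssim1$, we get
$$\|(w-\zeta_0)(\tau_{j-1})\|\lesssim A^2.$$

At the end of the transition, $\|\zeta_0\|\lesssim A^2$. The source of $\zeta_0$ has frequencies of modulus at most $3k$, so its norm is also $\lesssim A^2$. Applying (L3) on the second plateau gives $\|(1-\Pi_{j-1})\zeta_0(\tau_{j-1})\|\lesssim A^2$. Since $A^2\lesssim\sigma_{j-1}/H$, we conclude that
$$\|(w-\Pi_{j-1}\zeta_0)(\tau_{j-1})\|\le\sigma_{j-1}e^{-\gamma_j/(4q^2)}.\tag{30}$$
This implies the second bound in (27).

*Step 3: the coefficient at frequency $\kappa$.* Only the frequencies $\tilde k$ and $-k$ combine to give $\kappa$. Put $\Omega=\alpha\tilde\beta-\tilde\alpha\beta$. The $\kappa$-th coefficient of $\partial_z\mathcal B(\ell_0,\ell_0)$ is $(X,\mathrm iY)$, where
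$$X=-\sigma_j^2\bar S\tilde S\,\kappa\,(\mathrm iC^2\alpha\tilde\alpha-\Omega),\qquad Y=-\sigma_j^2\bar S\tilde S\,\kappa\,(\beta\tilde\beta+\mathrm iC^2\Omega).$$
By the definition of the adjoint solution,
$$\pi_{j-1}(\zeta_0(\tau_{j-1}))=\int_{\tau_j+d_j/3}^{\tau_{j-1}}e^{-\varepsilon\kappa^2(\tau_{j-1}-t)}(\mu X+\nu Y)\,dt.\tag{31}$$

We show that the term $\nu\beta\tilde\beta$ dominates. The ratio $r=\beta/\alpha$ solves $\dot r=k(C-r^2)$, so $\sqrt{c_j}\le r\le\sqrt C$. Since $k\sqrt{c_j}=2\Lambda_j$,
$$\frac d{d\tau}(\sqrt C-r)\le K_q\frac{\sqrt{c_j}}{d_j}-2\Lambda_j(\sqrt C-r).$$
Thus $0\le\sqrt C-r\le K_q\sqrt{c_j}/\gamma_j$. The same bounds hold for $\tilde\beta/\tilde\alpha$. Consequently
$$\beta\tilde\beta\ge c_j\alpha\tilde\alpha,\qquad|\Omega|\le K_q\alpha\tilde\alpha\sqrt{c_j}/\gamma_j .$$
Using (24), $C\le q^2c_j$ and $c_j\le1/\gamma_j$, we obtain
$$\mu X+\nu Y=-\sigma_j^2\bar S\tilde S\,\kappa\nu\beta\tilde\beta\,\big(1+O(K_q/\gamma_j)\big).$$

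By (21), $\kappa\nu\beta\tilde\beta\,dt/B_j$ is a probability measure on the interval in (31), and $\sigma_{j-1}=B_j\sigma_j^2$. Let $a_j$ and $a_j'$ be the averages, under this measure, of
$$e^{-\varepsilon\kappa^2(\tau_{j-1}-t)}L_{\tilde k}(t)L_k(t)\qquad\text{and}\qquad e^{-\varepsilon\kappa^2(\tau_{j-1}-t)}L_{\tilde k}(t)e^{-\varepsilon k^2(t-\tau_j)} .$$
Then (30) and (31) give the first part of (28). For $t\ge\tau_j+d_j/3$,
$$e^{-\varepsilon k^2(t-\tau_j)}\le L_k(t)\le e^{-\varepsilon k^2d_j/12},$$
and likewise for $\tilde k$. Since $\kappa^2+k^2+\tilde k^2\le3k^2$, the second part follows. ∎

## VI. Failure of the mean-field limit

**Theorem 2.** For every $T_0>0$ there are $C^\infty$ data of the form (17), independent of $N$ and satisfying (H$_s$) for every $s>3/2$, with the following properties.

(a) For every $N$, every $T\le T_0$ and every initial state, Problem 1 has exactly one equilibrium.

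(b) Along two sequences of population sizes, $(U^N,V^N)$ converges uniformly to two classical solutions of (5). Both are $C^\infty$ functions of $(\tau,x_0,\langle m\rangle)$ on $[0,T_0]\times\mathbb R^2$, and they differ at every $\tau>0$.

(c) For every $T\in(0,T_0]$ there is a nonempty open set of $(\xi_0,\xi)\in\mathbb R^2$ with the following property. If $x_0(0)=\xi_0$ and $x_i(0)=\xi$ for $i\ge1$, then neither the equilibrium cost pair $(\mathcal J_0,\mathcal J_{soc}^{(N)}/N)$ nor the law of the path $(x_0,x^{(N)})$ converges as $N\to\infty$.

*Proof.* Take the data of Section V, with $j_0$ so large that $\sum_{j>j_0}K_q/\gamma_j\le1/100$. Their regularity is given by Lemma 5.

*(a)* Fix $\varepsilon=1/N$. Equation (18) is uniformly parabolic, so it has a smooth solution near $\tau=0$. The usual contraction in the unweighted Fourier $\ell^1$ norm, together with (25), gives
$$\|w(\tau_j)\|\le K_\varepsilon c_j^{-1/2}e^{-\gamma_{j+1}/5}$$
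for large $j$. Since $\gamma_{j+1}\ge10\gamma_j$ and $\sigma_j\ge e^{-\gamma_j}$, we have $\|w(\tau_j)\|/\sigma_j\to0$. Thus (26) holds for all large $j$, and $\vartheta_j\to0$.

The map $\vartheta\mapsto a_j-a_j'\bar\vartheta$ is 1-Lipschitz and sends $[0,1]$ into itself. By (28),
$$\operatorname{dist}(\vartheta_{j-1},[0,1])\le\operatorname{dist}(\vartheta_j,[0,1])+K_q/\gamma_j .$$
Therefore Lemma 6 propagates (26) down to $j=j_0$. The solution exists up to $\tau_{j_0}=T_0$, and (27), (28) hold on every stage for every $N$. Proposition 1 gives (a).

*(b)* For $J>j_0$, take
$$N=N_J=\lceil q^3k_J^2d_J\rceil .$$
Then $\frac12q^{-3}\le\omega_J\le q^{-3}$. Since $\omega_{j+1}/\omega_j\ge q^6/2$,
$$\omega_{J+1}\ge q^3/4,\qquad\sum_{j_0<j\le J}\omega_j\le2q^{-3}.$$
Hence (28) gives
$$|\vartheta_J|\le3e^{-q^3/24}+K_q/\gamma_{J+1},\qquad|\vartheta_{j-1}-(1-\bar\vartheta_j)|\le9\omega_j+K_q/\gamma_j\quad(j_0<j\le J).$$
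The map $\vartheta\mapsto1-\bar\vartheta$ is an isometry that exchanges $0$ and $1$. Summing the errors, for $q$ large we obtain
$$|\vartheta_{j_0}|\le\tfrac1{10}\ \text{ if }J-j_0\text{ is even},\qquad|\vartheta_{j_0}-1|\le\tfrac1{10}\ \text{ if }J-j_0\text{ is odd}.\tag{32}$$

By (27), $w$ is bounded and tends to zero as $\tau\to0$, uniformly in $N$. The same holds for $v$, because the mean of $v$ is the time integral of the mean of $\mathcal B(w,w)$. Away from $\tau=0$, equation (18) is parabolic uniformly in $\varepsilon\in[0,1]$, so all derivatives are bounded there uniformly in $N$. We can therefore extract a subsequence from each parity class along which $v$ and $w$ converge uniformly. The limits $v^\pm$ solve (18) with $\varepsilon=0$ for $\tau>0$.

These limits are smooth up to $\tau=0$. To see this, on $I_{j+1}\cup I_j$ use the variables $k_jz$ and $(\tau-\tau_j)/c_j$, and the unknown $(w_1,w_2/\sqrt{c_j})$. The equation for $w^\pm$ becomes uniformly parabolic, with coefficients and their derivatives bounded independently of $j$. Parabolic estimates, (25) and (27) then bound each derivative of $w^\pm$ on $I_j$ by a constant times a power of $k_j$ times $e^{-\gamma_j/(4q^2)}$. This tends to zero faster than every power of $\tau_j$.

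By (32), $w^+(T_0)\ne w^-(T_0)$. If $w^+(T)=w^-(T)$ for some $T>0$, uniqueness for the parabolic equation on $[T,T_0]$ would give equality at $T_0$. Hence
$$w^+(T)\ne w^-(T)\qquad\text{for every }T\in(0,T_0].\tag{33}$$
This proves (b).

*(c)* By (33), there is a nonempty open set of $z$ on which both $w^+(T,z)\ne w^-(T,z)$ and $v^+(T,z)\ne v^-(T,z)$. Take $(\xi_0,\xi)$ with $z=\xi+C(T)\xi_0$ in this set. The cost pair equals $(\xi,-\xi_0)+v(T,z)$, so it has two different limit points.

Along the two subsequences, $(x_0,x^{(N)})$ converges in law to the solutions of
$$dx_0=-Cw_1^\pm\,dt+\sqrt2\,dW_0,\qquad dy=(\dot Cx_0-w_2^\pm)\,dt,$$
with coefficients evaluated at $\tau=T-t$ and $z=y+Cx_0$. The two drifts are continuous and differ at the initial point. The law of the path determines the drift, so the two limiting laws differ. ∎

Theorems 1 and 2 show that (H$_s$) guarantees convergence on some horizon if and only if $s\le3/2$.

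**Remark 3.** The counterexample can be made arbitrarily close to the LQG game obtained by setting $\varphi=0$. Given $s>3/2$ and $\eta>0$, take $x=2k_j/\eta$ at the end of the proof of Lemma 5. For large $j_0$, this gives $|\partial_z^r\varphi|\le\eta^{r+1}(r!)^s$ for all $r$. The gap between the two limits is then small, but it does not depend on $N$.

**Remark 4.** Each of $v^\pm$ solves (18), for every $N$, with the error $N^{-1}\partial_z^2v^\pm$. By the verification argument of Proposition 1, both give strategy sets from which neither side can gain more than $O(1/N)$, the team's gain being measured per capita. Thus verifying asymptotic optimality does not detect the failure of convergence.

**Remark 5.** The instability comes from cooperation. If each minor agent in (17) minimizes only its own cost, its feedback is $-\varepsilon w_2$ instead of $-w_2$. The linear growth rate then becomes $\sqrt{\varepsilon C}|k|-(C^2+\varepsilon)k^2$, which is at most $C/4$ for all $k$ and $N$.

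## VII. Appendix

**Proof of Proposition 1.** Constants here may depend on $N$.

(a) The drift $\mathbf b$ has bounded derivatives of every positive order. The evolution operators $S(\tau,t)$ of $\Delta+\mathbf b\cdot D$ therefore satisfy the standard gradient bounds
$$\|DS(\tau,t)\phi\|_{C^k}\le K_k\min\big\{\|D\phi\|_{C^k},\ (\tau-t)^{-1/2}\|\phi\|_{C^k}\big\}.$$
Duhamel's formula is a contraction for the supremum norm of $(DU,DV)$ on an interval whose length depends only on the initial gradient and the data. The $C^k$ norms of the quadratic terms are at most $K_k\|(DU,DV)\|_\infty\|(DU,DV)\|_{C^k}$. So the higher derivatives stay bounded on the same interval. This gives local existence and the continuation criterion.

(b) Itô's formula and completion of squares show that the stated feedback $\bar u$ is an equilibrium with the stated costs.

Let $u$ be any equilibrium. Under $\mathbb P$, the state and $W=(W_0,\dots,W_N)$ generate the same filtration. Solve the linear backward equations
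$$
\begin{aligned}
-dY^0&=\big(\tfrac12|u_0|^2+F_0+u\cdot Z^0\big)dt-\sqrt2\,Z^0\cdot dW,&Y^0(T)&=G_0,\\
-dY&=\Big(\tfrac1{2N}\sum_{i\ge1}|u_i|^2+F+u\cdot Z\Big)dt-\sqrt2\,Z\cdot dW,&Y(T)&=G .
\end{aligned}
$$
By Girsanov's theorem, adding a bounded $\eta$ to $u_0$ changes $\mathcal J_0$ by
$$\mathbb E^\eta\int_0^T\big[\eta\cdot(u_0+Z^0_0)+\tfrac12|\eta|^2\big]dt,$$
where $\mathbb E^\eta$ refers to the perturbed law. Choose $\eta=-(u_0+Z_0^0)/(1+|u_0+Z_0^0|)$. The change is then at most $-\frac12\mathbb E^\eta\int|\eta|^2dt$, so optimality forces $u_0=-Z_0^0$. The same argument for the team gives $u_i=-NZ_i$.

For $\bar u$, these equations are solved by $(U,V)$ along the state, with $\bar Z^0=DU$ and $\bar Z=DV$. We have
$$u\cdot Z^0-\bar u\cdot\bar Z^0=u\cdot(Z^0-\bar Z^0)+(u-\bar u)\cdot\bar Z^0,$$
and likewise for $Z$. Since $u,\bar u,\bar Z^0,\bar Z$ are bounded, the two pairs of drivers differ by at most $K(|Z^0-\bar Z^0|+|Z-\bar Z|)$. Itô's formula for the squared difference of the solutions and Gronwall's inequality give $Z^0=\bar Z^0$ and $Z=\bar Z$. Hence $u=\bar u$. ∎

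**Proof of Lemma 1.** Inequality (6) is a classical polarization bound [20], and is trivial for $k=0$. For $k\ge1$ and $|h'|_\infty=1$, the polynomial $\zeta\mapsto\partial_{h+\zeta h'}^{k+1}\phi$ has derivative $(k+1)h'\cdot D\partial_h^k\phi$ at zero. Cauchy's estimate on $|\zeta|=1/k$ bounds this by
$$k(1+1/k)^{k+1}[\phi]_{k+1}\le e(k+1)[\phi]_{k+1}.$$

Next,
$$\binom klA_lA_{k-l}=\rho A_k\binom kl^{-1/2},\qquad\binom klA_lA_{k-l+1}=\rho^2A_k\binom kl^{-1/2}(k-l+1)^{3/2}.$$
Since $\binom kl\ge\binom k2$ for $2\le l\le k-2$, the sums $\sum_l\binom kl^{-1/2}$ are bounded. Leibniz's rule gives the first part of (7). The second part follows in the same way from (6) and
$$[\phi]_{k+1}\le(k+1)^{3/2}2^{-k-2}\rho A_k\|\phi\|_{\rho/2}.$$

For (8), we may assume $k\ge10$. The factor $\binom kl^{-1/2}(k-l+1)^{3/2}$ is $O(\sqrt k)$ for $2\le l\le4$, is $O(1/k)$ for $5\le l\le k-5$, and is $O(1)$ for $l\ge k-4$. Summing over $l$ proves (8). ∎
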